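# Large Deviations and Moments of the Weight Distribution of Doubly-Generalized LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The growth rate of the weight distribution of an irregular doubly-generalized LDPC (D-GLDPC) ensemble describes only the first moment of the number of codewords. Here every ensemble with finitely many node types is considered, at every normalized weight strictly between zero and the largest feasible one. It is shown that each moment of real order $s>0$ has a growth rate. The probability of having at least $\mathrm e^{an}$ codewords of the given weight also has an exact exponent, for $a=0$ and for all but countably many $a>0$. These exponents are proved to exist, but an explicit expression is given only for $s=1$. In that case the known $4\times4$ system may have several solutions, and the correct one is identified. For LDPC codes, a sharp condition on the variable degrees is found under which the solution is always unique.

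## I. Introduction

Gallager [1] introduced the growth rate of the average weight distribution in order to bound the minimum distance of low-density parity-check (LDPC) codes. It was later computed for irregular LDPC ensembles [4], [5]. Tanner codes [2] allow arbitrary linear codes at the check nodes (CNs), and D-GLDPC codes [3] allow them at the variable nodes (VNs) too. For irregular D-GLDPC ensembles, Flanagan, Paolini, Chiani and Fossorier [6], [7] expressed the growth rate through a system of four equations.

An average may be dominated by exponentially rare codes. Second moment bounds for regular LDPC ensembles appear in [8], [9]. For irregular ensembles, statistical physics predicts that typical and average behavior differ [10], and the cavity method has been used to study rare codes heuristically [11]. Integer moments reduce to counting tuples of codewords. Fractional moments and tail probabilities do not, and even the existence of their exponents is not evident.

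The usual tool for proving such limits is interpolation [12]. On sparse graphs it relies on a convexity property [13]–[15], which general component codes need not have. In [13] the exponent of the satisfiability probability was shown to exist for three models on Erdős–Rényi graphs, and the case of fixed degrees was left open. Convexity has recently been removed for Gaussian mean-field spin glasses [16], [17].

In this paper the growth rate theorem of [6], [7] is extended from the first moment to all positive real moments and to the upper tail. The parity constraints and the codeword weight are imposed exactly. The assertion in [6], [7] that the four equations have a unique solution is also examined. It is false in general, and a sharp condition for it is given for LDPC codes.

The proof borrows the comparison of a large system with disjoint small ones from [12], [13], the pinning technique from [18], and transportation inequalities from [19]–[21]. Definition 1 is modeled on the notion of extremality in ergodic theory (see [22]). The choice of a density in Lemma 7 is an energy increment argument, as in regularity lemmas.

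## II. Preliminaries and Notation

The ensemble is that of [6]. It has $n$ VNs and finitely many node types, each a binary linear code of positive dimension. A VN of type $t$ has length $q_t$, a full-rank generator matrix and input-output weight enumerator $B^{(t)}(x,y)$. A CN of type $t$ has length $s_t$ and weight enumerator $A^{(t)}(z)$. The rational numbers $\lambda_t,\rho_t$ are the fractions of edges attached to each type, and $\int\lambda=\sum_t\lambda_t/q_t$. Only lengths $n$ giving integer node counts are used.

A code is a uniformly random perfect matching between VN sockets and CN sockets. The code bits are the VN inputs, and $\mathcal N_w$ is the number of codewords of weight $w$. Put $\alpha_{\max}=\sup\{w/n:\mathbb E\mathcal N_w>0\}$. A sequence $w_n$, defined for infinitely many $n$, is *admissible for* $\alpha$ if $w_n/n\to\alpha$ and $\mathbb E\mathcal N_{w_n}>0$. The growth rate is $G(\alpha)=\lim\frac1n\log\mathbb E\mathcal N_{w_n}$.

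Logarithms are natural, $h$ is the binary entropy function, and $\mathcal L$ denotes a law. Let $W$ be the Wasserstein distance associated with the Hamming distance $\operatorname{dist}$. If $\mu$ is a product measure on $t$ coordinates [19], or the uniform measure on permutations of $t$ elements [20], [21], then for all $\nu$
$$W(\nu,\mu)\le C\sqrt{t\,\mathrm{KL}(\nu\|\mu)},\tag{1}$$
with a universal constant $C$.

## III. Tail Exponent and Moments of General Irregular D-GLDPC Code Ensembles

The main result is the following.

**Theorem 1.** Let $0<\alpha<\alpha_{\max}$. There is a nondecreasing, left-continuous function $J(\alpha,\cdot):[0,\infty)\to[0,\infty]$ such that the following hold for every sequence $w_n$ admissible for $\alpha$.

(a) For $a=0$, and for every $a>0$ at which $J(\alpha,\cdot)$ is continuous,
$$\lim\frac1n\log\Pr(\mathcal N_{w_n}\ge \mathrm e^{an})=-J(\alpha,a).$$

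(b) For every real $s>0$,
$$\lim\frac1n\log\mathbb E\,\mathcal N_{w_n}^{\,s}=\max_{a\ge0}\,[\,sa-J(\alpha,a)\,].$$

(c) Let $G_0(\alpha)=\sup\{a\ge0:J(\alpha,a)=0\}$, with $\sup\emptyset=-\infty$. For $a\ge0$ and $\delta>0$, consider the event that changing at most $\delta n$ edges can produce a code of the ensemble with $\mathcal N_{w_n}\ge\mathrm e^{an}$. If $a>G_0(\alpha)$, this event has exponentially small probability for some $\delta$. If $a<G_0(\alpha)$, its complement has exponentially small probability for every $\delta$.

The case $a=0$ gives the exact exponent of the probability that a codeword of weight $w_n$ exists. Part (c) identifies the best upper bound on the weight distribution that holds outside an exponentially small set of codes. It does not assert a matching lower bound for an unmodified typical code.

For $s=1$, the limit in (b) is $G(\alpha)$. Define
$$\Psi(b)=\inf_{x,y,z>0}\Big\{\sum_t\tfrac{\lambda_t}{q_t}\log B^{(t)}(x,y)+\sum_t\tfrac{\rho_t}{s_t}\log A^{(t)}(z)-\alpha{\textstyle\int}\lambda\,\log x-b\log(yz)\Big\}-h(b).$$
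With $b=\beta\int\lambda$, the system of [6] reads
$$\begin{gathered}x\sum_t\frac{\lambda_t}{q_t}\frac{\partial_xB^{(t)}}{B^{(t)}}=\alpha{\textstyle\int}\lambda,\qquad y\sum_t\frac{\lambda_t}{q_t}\frac{\partial_yB^{(t)}}{B^{(t)}}=b,\\ z\sum_t\frac{\rho_t}{s_t}\frac{\partial_zA^{(t)}}{A^{(t)}}=b,\qquad b(1+yz)=yz.\end{gathered}\tag{2}$$
At a positive solution, the expression given in [6] equals $\Psi(b)/\int\lambda$.

**Theorem 2.** Let $0<\alpha<\alpha_{\max}$.

(a) $G(\alpha)=\max_{0\le b\le1}\Psi(b)/\int\lambda$, and every maximizer $b<1$ belongs to a positive solution of (2).

(b) Consider LDPC ensembles with CN degrees at least $2$ and VN degrees in $[q_{\min},q_{\max}]$. If $\sqrt{q_{\max}}-\sqrt{q_{\min}}\le\sqrt2$, then (2) has exactly one positive solution. Otherwise, some such ensemble, with CN degree $2$, has at least three at $\alpha=1/2$.

The maximization in (a) is implicit in [6]. Section V shows that uniqueness can also fail at positive design rate.

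## IV. Proof of the Main Results

### A. Reduction to a relaxed model

Group the nodes into identical *units*, each with $d$ VN sockets and $d$ CN sockets. In this section $n$ counts units, which rescales $\alpha$, $a$ and $J$ by a constant.

A *state* $\omega\in\Omega$ of a unit specifies an input for each VN and a local codeword for each CN. It has an input weight $w(\omega)$ and an imbalance $\Delta(\omega)$, the number of ones on VN sockets minus the number on CN sockets. A *word* is an element $\sigma\in\Omega^n$. It *satisfies* an edge if it has equal bits at the two ends. Codewords correspond to words satisfying all edges.

**Lemma 1.** Let $v(\omega)=(\Delta(\omega),w(\omega),1)$. If $t$ is large and $(\Delta',\alpha')$ is close enough to $(0,\alpha)$, then every vector $t(\Delta',\alpha',1)$ in the lattice generated by $v(\Omega)$ is a sum of elements of $v(\Omega)$.

*Proof.* The convex hull of the points $(\Delta(\omega),w(\omega))$ is a two-dimensional polygon with points on both sides of $\Delta=0$. It meets that line in $\{0\}\times[0,\alpha_{\max}]$, so $(0,\alpha)$ is interior. The vector is therefore a real combination of the $v(\omega)$ with all coefficients at least a constant times $t$. Rounding them down leaves a bounded lattice vector, which is an integer combination with bounded coefficients. ∎

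In the *relaxed model*, $\mathbf e$ is a list of $\mathrm{Poisson}(dn)$ independent uniform pairs (VN socket, CN socket). Define
$$\operatorname{def}(\sigma,\mathbf e)=\#\{\text{unsatisfied edges}\}+\sum_{u}|\deg u-1|+|w(\sigma)-\alpha n|,$$
where $u$ runs over all sockets, and put
$$Z_L=\sum_\sigma\mathrm e^{-L\operatorname{def}(\sigma,\mathbf e)},\qquad \pi_n(L,a)=\tfrac1n\log\Pr(Z_L\ge\mathrm e^{an}).$$

**Proposition 1.** For $L>0$ and $a'<a$, we have $\limsup\pi_n(L,a)\le\liminf\pi_n(L,a')$.

This is proved in Sections IV-B to IV-E. Write $t_n(a)=\frac1n\log\Pr(\mathcal N_{w_n}\ge\mathrm e^{an})$.

**Lemma 2.** (i) For $L>0$ and $a'<a$, we have $t_n(a)\le\pi_n(L,a')+2d+o(1)$.

(ii) For $a\ge-1$ and $\epsilon>0$, there is $L$ such that $\liminf t_n(a-\epsilon)\ge\liminf\pi_n(L,a)+2d-\epsilon$.

*Proof.* (i) The list is a perfect matching with probability $\mathrm e^{-dn}(dn)!/(dn)^{dn}=\mathrm e^{-2dn+o(n)}$. The matching is then uniform, and $Z_L\ge\mathrm e^{-o(n)}\mathcal N_{w_n}$.

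(ii) Take $0<\delta\ll\eta\ll1$, $n'=\lfloor(1-\eta)n\rfloor$ and $L=(\log|\Omega|+2)/\delta$. Write $\epsilon'$ for quantities that tend to zero with $\eta$.

Suppose that $Z_L\ge\mathrm e^{an'}$ on $n'$ units. Then at least $\frac12\mathrm e^{an'}$ words have $\operatorname{def}\le\delta n'$. Delete the edges at sockets of degree above one, and the most frequent set of unsatisfied edges among these words. The remaining list contains a partial matching $g$ with $l=\lfloor(d-4\delta)n'\rfloor$ edges, satisfied by at least $\mathrm e^{(a-\epsilon')n}$ words with $|w(\sigma)-\alpha n'|\le\delta n'$. Let $\mathcal G$ be the set of all such $g$. At most $5\delta n$ edges of the list lie outside $g$, so
$$\Pr(Z_L\ge\mathrm e^{an'})\le|\mathcal G|\,(dn')^{-l}\Pr(\mathrm{Poisson}(dn')\le5\delta n)\le|\mathcal G|\,(dn)^{-l}\mathrm e^{-dn+\epsilon'n}.$$

Now use the ensemble on $n$ units, and put $m=dn-l$. Its matching contains a given $g$ with probability $m!/(dn)!\ge(dn)^{-l}\mathrm e^{dn-\epsilon'n}$.

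Each word counted for $g$ has imbalance $O(\delta n)$. Admissibility puts $(0,w_n,n)$ in the lattice of Lemma 1. Hence the word extends to $n$ units with imbalance zero and weight exactly $w_n$. Given that the matching contains $g$, this extension is a codeword with probability at least $2^{-m}$. So with conditional probability at least $2^{-m-1}$, a fraction at least $2^{-m-1}$ of the extensions are codewords.

A matching contains at most $\binom{dn}{m}=\mathrm e^{\epsilon'n}$ members of $\mathcal G$. Summing over $g$ proves (ii). ∎

*Proof of Theorem 1.* Define
$$J(\alpha,a)=-2d-\inf_{L>0,\ a'<a}\ \limsup\pi_n(L,a').$$
This function is nondecreasing and left-continuous. Lemma 2 and Proposition 1 give
$$\limsup t_n(a)\le-J(\alpha,a)\le\liminf t_n(a')\qquad(a\ge0,\ a'<a).\tag{3}$$
Since $t_n(a')=t_n(0)$ for $a'<0$, this proves (a). Part (b) follows from (3) by dividing $[0,\log|\Omega|]$ into short intervals. The maximum is attained because $J(\alpha,\cdot)$ is lower semicontinuous and eventually infinite.

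If $a>G_0(\alpha)$, choose $L$ and $a'<a$ with $\limsup\pi_n(L,a')<-2d$. For $\delta<(a-a')/L$, the event in (c) implies $Z_L\ge\mathrm e^{a'n}$. Its probability is exponentially small, as in Lemma 2(i). If $a<G_0(\alpha)$, then $t_n(a)\to0$. By (1), the matchings at distance above $\delta n$ from $\{\mathcal N_{w_n}\ge\mathrm e^{an}\}$ have exponentially small probability. ∎

### B. Regular configurations

We work with sequences of $N=Mn$ units, divided into $M$ *blocks* of size $n\to\infty$. Limits, $o(\cdot)$ terms and the phrase "with high probability" refer to a fixed nonprincipal ultrafilter on the index set.

A *configuration* is a random vector with $O(N)$ coordinates. Each is either a *label* on a unit or socket, from a fixed finite alphabet, or a *slot* containing an edge. A *global* slot ranges over all pairs (VN socket, CN socket). A *local* slot ranges over the pairs lying in a common block. The kind of each slot is deterministic. A *labeling* gives a label to every socket. Cyclic shifts of the blocks act on configurations, and invariance refers to this action.

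For a group of coordinates $V$, put
$$D(V|Y)=\mathbb E\log|\text{range of }V|-H(V|Y).$$
The group may be random if $Y$ determines it. The quantity $D$ is nonnegative and obeys the chain rule. Also
$$D(V|Y)\le D(V|Y,T)\le D(V|Y)+H(T).$$
Gibbs' inequality says that $D(V|Y)\ge\mathbb E\log k(V)$ for every $Y$-measurable density $k$. All densities are relative to the uniform law.

Write $X_{-F}$ for the coordinates outside $F$. A random set $F$ of coordinates is *small* if $\mathbb E|F|=o(N)$, in which case $H(F)=o(N)$.

**Definition 1.** A configuration $X$ is *regular* if there is a discrete random variable $\Theta$ such that $\mathcal L(X|\Theta)$ is invariant and
$$\mathbb E\,W\big(\mathcal L(X|\Theta,T),\mathcal L(X|\Theta)\big)=o(N)\tag{4}$$
for every jointly distributed $T$ with $H(T)=O(M)$. It is *spread* if $D(X_F|F,X_{-F})=o(N)$ for every small $F$.

**Definition 2.** A family of laws $K_j(X)$ is *stable* if $\mathbb E\sum_j\|K_j(X)-K_j(X')\|_1=o(N)$ whenever $X'$ has the law of $X$ and $\mathbb E\operatorname{dist}(X,X')=o(N)$. A *smooth extension* of $X$ appends conditionally independent coordinates $V_j\sim K_j(X)$, where the $K_j$ are stable, commute with shifts and have uniformly bounded densities.

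**Lemma 3.** Smooth extensions preserve regularity, and they preserve spreadness. Regularity is also preserved by deleting coordinates, by conditioning on an invariant event of probability bounded away from zero, and by changing a small set of coordinates in a way that keeps $\mathcal L(X|\Theta)$ invariant.

*Proof.* The last sentence follows from the triangle inequality. For conditioning, include the indicator of the event in $T$.

Let $(X,V)$ be a smooth extension of a regular $X$. Given $(\Theta,T)$, couple $X$ with $X'\sim\mathcal L(X|\Theta)$ as in (4). Since $I(V;T|X,\Theta)\le H(T)=o(N)$, inequality (1) puts $\mathcal L(V|X,\Theta,T)$ within mean distance $o(N)$ of $\bigotimes_jK_j(X)$. By stability, the latter is within mean distance $o(N)$ of $\bigotimes_jK_j(X')$. This proves regularity.

Now let $X$ be spread. Let $F$ be small, with parts $F_1$ in $X$ and $F_2$ in $V$, and put $Y=(F,X_{-F_1})$. Then
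$$D(X_{F_1},V_{F_2}|Y,V_{-F_2})=D(X_{F_1}|Y)+D(V|X,F)-D(V_{-F_2}|Y).$$
The first term is $o(N)$. If $k_j(X;\cdot)$ is the density of $K_j(X)$, the second is at most $\Sigma+o(N)$, where $\Sigma=\sum_j\mathbb E\log k_j(X;V_j)$.

Draw $X'$ independently from $\mathcal L(X|Y)$. By Gibbs' inequality,
$$D(V_{-F_2}|Y)\ge\mathbb E\sum_{j\notin F_2}\log\big[(1-\delta)k_j(X';V_j)+\delta\big].$$
We have $\sum_jI(V_j;F|X)\le H(F)$. By Pinsker's inequality, $\mathcal L(V_j|X,X',F)$ is therefore within $o(1)$ of $K_j(X)$ on average. Stability now allows $X'$ to be replaced by $X$ at cost $o(N)$. Thus $D(V_{-F_2}|Y)\ge\Sigma-O(\delta N)-o(N)$. Let $\delta\to0$. ∎

**Lemma 4.** Let $X$ be regular. Let $\beta_1,\dots,\beta_M$ be bounded functions, permuted by shifts as the blocks are, with $\sum_i|\beta_i(X)-\beta_i(X')|\le C\operatorname{dist}(X,X')/n$. If $\bar\beta$ is their average, then $\frac1M\sum_i\mathbb E|\beta_i-\bar\beta|\to0$.

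*Proof.* Let $T=(T_i)$ round the $\beta_i(X)$ to precision $\delta$, and take $X'$ from (4). By invariance, $\mathbb E[\beta_i(X')|\Theta,T]=\mathbb E[\beta_i(X)|\Theta]$ does not depend on $i$. By Jensen's inequality, its mean distance from $T_i$, averaged over $i$, is at most $\delta+o(1)$. Let $\delta\to0$. ∎

Write $\langle\cdot\rangle$ and $\langle\cdot\rangle_{\rm loc}$ for averages over global and local pairs $(u,v)$. Applied to label frequencies, Lemma 4 shows that for every labeling $\ell$ in a regular configuration and every fixed function $\phi$,
$$\langle\phi(\ell_u,\ell_v)\rangle_{\rm loc}-\langle\phi(\ell_u,\ell_v)\rangle\to0\quad\text{in probability}.\tag{5}$$

**Lemma 5.** Let $X$ be spread, let $\ell$ be a labeling in $X$, and let $Y_0$ consist of a fixed set of its slots. Let $\Pi_p$ reveal each $\ell_u$ independently with probability $p$. Put $Y=(Y_0,\Pi_p)$ and $\eta_u=\mathcal L(\ell_u|Y)$. For all but countably many $p\in(0,1)$:

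(i) $\sum_uI(\ell_u;T|Y)=o(N)$ whenever $I(\ell;T|Y)=o(N)$;

(ii) the family $(\eta_u)$ is stable as a function of $\hat X=(X,\Pi_p)$.

*Proof.* (i) Let $p$ be a continuity point of the monotone function $\gamma(p)=\lim\frac1N\sum_uH(\ell_u|Y)$. Let $U$ be an independent random set containing each socket with probability $p'$. The chain rule gives
$$p'\sum_uH(\ell_u|Y,T)\ge H(\ell_U|U,Y)-o(N)\ge p'N\gamma(p+p'-pp')-o(N).$$
Divide by $p'N$, take the limit, and let $p'\to0$.

(ii) The configuration $\hat X$ is spread by Lemma 3. It suffices to treat couplings in which $\hat X'$ is obtained by redrawing $\hat X_F$ from its law given $(F,\hat X_{-F})$, with $F$ small. Indeed, given any coupling, swap its members with probability $1/2$, let $F$ be their disagreement set, and compare both with a third copy redrawn in this way.

For such a coupling, $T=(F,\hat X'_F)$ satisfies
$$I(\ell;T|Y)\le H(F)+D(\hat X'_F|F,\hat X)=H(F)+D(\hat X_F|F,\hat X_{-F})=o(N).$$
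Since $(Y,T)$ determines $Y'$, part (i) and Pinsker's inequality give $\sum_u\mathbb E\|\eta_u-\mathcal L(\ell_u|Y,Y')\|_1=o(N)$. By symmetry, the same holds for $\eta'_u$ and $\ell'_u$. Finally, $\ell$ and $\ell'$ agree outside $F$. ∎

### C. An optimal system

Fix an integer $\chi\ge1$ and put $\mathcal Z=Z_L^\chi$. Then $\mathcal Z=\sum_\sigma\mathrm e^{-\mathcal H(\sigma,\mathbf e)}$, where $\sigma$ now denotes a $\chi$-tuple of words and $\mathcal H$ is $L$ times the sum of their defects. Changing one edge changes $\mathcal H$ by a bounded amount.

Let $\varphi$ have bounded second derivative, with $c\le\varphi'\le1-c$ for some $c>0$. We shall prove that
$$f_n=\tfrac1n\log\mathbb E\exp\big(n\varphi(\tfrac1n\log\mathcal Z)\big)\quad\text{converges}.\tag{6}$$

The sequence $f_n$ is bounded. Put $\bar f=\limsup f_n$. Choose sizes $n$ along which $f_n$ tends to its lower limit, and sizes $N'\ge n^2$ along which it tends to $\bar f$. Lists with more than $CN'$ edges are negligible in (6) for large $C$. Selecting a dominant number of edges and a dominant level of $\mathcal Z$, we obtain $E=O(N')$ and $a_0$ such that
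$$\Pr\big(|\mathbf e|=E,\ \mathcal Z\ge\mathrm e^{a_0N'-o(N')}\big)\ge\mathrm e^{N'(\bar f-\varphi(a_0))-o(N')}.\tag{7}$$
Adding fewer than $n$ isolated units changes probabilities and $\mathcal Z$ by factors $\mathrm e^{o(N')}$. Thus (7) holds for a multiple $N=Mn$ in place of $N'$. Let $\vartheta=-\lim\frac1N\log\Pr(\mathrm{Poisson}(dN)=E)$.

A *system* is a configuration $X=(\sigma,\mathbf e)$ with $E$ slots. If $Q$ is its law and $P$ is the uniform law on the ranges of its slots, put
$$\mathsf x=\frac1N\log\frac{Q(\mathbf e)}{P(\mathbf e)},\qquad \mathsf y=\frac1N\Big[\log\frac{Q(\sigma,\mathbf e)}{P(\mathbf e)}+\mathcal H(\sigma,\mathbf e)\Big].$$
Let $\mathcal K$ be the set of triples $(x,y,g)$ for which some regular system has at most $gN+o(N)$ global slots and satisfies $\mathsf x\le x+o(1)$ and $\mathsf y\le y+o(1)$ surely.

All three coordinates are bounded below on $\mathcal K$. The set is closed by a diagonal argument, because (4) amounts to countably many conditions: for each integer $C$, the supremum of its left side over $H(T)\le CM$ is $o(N)$.

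To find a point of $\mathcal K$, make all slots global. Draw $\mathbf e$ uniformly subject to the event in (7), and draw $\sigma$ with probability $\mathrm e^{-\mathcal H}/\mathcal Z$. The required bounds hold with $x_0=\varphi(a_0)-\bar f-\vartheta$ and $y_0=x_0-a_0$.

This system is invariant under all permutations of units. Let $\Theta$ be its orbit, so that $X$ is the image of a representative under a uniform permutation. By (1), conditioning on $T$ moves this permutation at $o(N)$ units on average. These units meet $o(N)$ edges. Indeed, $Q(\mathbf e)\le\mathrm e^{O(N)}P(\mathbf e)$, while under $P$ the probability that some $\delta N$ units meet $\delta'N$ edges is at most $2^{N+E}(2\delta)^{\delta'N}$. Hence the system is regular.

Put $\Phi(x,y)=x-\varphi(x-y)$ and fix $\epsilon>0$. Both partial derivatives of $\Phi$ lie in $[c,1-c]$. So $\Phi+\epsilon g$ has a minimizer $(x,y,g)$ on $\mathcal K$, and
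$$\Phi(x,y)\le-\bar f-\vartheta+\epsilon\lim E/N.\tag{8}$$
Fix a system $X$ realizing it. By minimality it has $gN+o(N)$ global slots. With $s=\varphi'(x-y)$ fixed, define the cost of a system by
$$\mathcal C=N\,\mathbb E[(1-s)\mathsf x+s\mathsf y]=(1-s)D(\mathbf e)+s\big[D(\mathbf e|\sigma)-H(\sigma)+\mathbb E\mathcal H\big].$$

**Lemma 6.** Let $F$ be a random set of slots with $H(F)=o(N)$ and $|F|\le\tau N+o(N)$ with high probability. Let $\tilde X$ be a regular system obtained by redrawing these slots, given $(X,F)$, from a density at most $\mathrm e^{r|F|}$. If $m$ slots thereby change from global to local, then
$$\mathcal C(\tilde X)\ge\mathcal C(X)+\epsilon m-C(r+1)^2\tau^2N-o(N).$$

*Proof.* Let $\imath(\cdot)$ denote the log-density of a random vector at its own value, with counting measure used for $F$ and $\sigma$. By Markov's inequality, with high probability and up to $o(N)$,
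$$\imath(\tilde{\mathbf e})\le\imath(\tilde{\mathbf e},F)\le\imath(\mathbf e_{-F},F)+r|F|\le\imath(\mathbf e,F)+r|F|\le\imath(\mathbf e)+r|F|.$$
The same holds with $\sigma$ adjoined. Hence, with high probability,
$$\tilde{\mathsf x}\le x+\tau'+o(1),\qquad\tilde{\mathsf y}\le y+\tau'+o(1),\qquad\tau'=C(r+1)\tau.\tag{9}$$

The negative parts of $\tilde{\mathsf x}$ and $\tilde{\mathsf y}$ are uniformly integrable, again by Markov's inequality. Let $(x',y')$ lie in the support of their limiting law, and put $\mu=\lim m/N$. Conditioning on neighborhoods of $(x',y')$ and using Lemma 3 gives $(x',y',g-\mu)\in\mathcal K$. Therefore $\Phi(x',y')\ge\Phi(x,y)+\epsilon\mu$.

With (9), this forces $|x'-x|,|y'-y|\le\tau'/c$. Taylor's formula gives
$$(1-s)(x'-x)+s(y'-y)\ge\epsilon\mu-C\tau'^2.$$
Take expectations, and use $\mathcal C(X)\le N[(1-s)x+sy]+o(N)$. ∎

Redrawing the slots in $F$ uniformly gives, by the chain rule,
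$$\mathcal C(\tilde X)\le\mathcal C(X)-sD(\mathbf e_F|F,X_{-F})+H(F)+C\,\mathbb E|F|.\tag{10}$$
For a deterministic set $S$ of slots, this redrawing preserves regularity. Lemma 6 then yields
$$D(\mathbf e_S|X_{-S})\le C|S|+o(N).\tag{11}$$

Moreover, **$X$ is spread**. Labels in a small set contribute only $o(N)$, so it suffices to consider small sets $F$ of slots. Apply an independent uniform shift to $(X,F)$. This changes $D(\mathbf e_F|F,X_{-F})$ by at most $\log M=o(N)$ and makes the pair invariant given $\Theta$. The redrawn system is then regular by Lemma 3. Now (10) and Lemma 6, with $\tau=0$, give the claim.

### D. Replacing global edges by local edges

**Lemma 7.** The minimizer has $g=0$.

*Proof.* Suppose that $g>0$. Constants $C$ below do not depend on the parameters $\delta,r,B,\theta$.

*Step 1: choice of a density.* Let $S$ be a set of global slots with $\lim|S|/N>0$. An *$S$-extension* is a finite succession of smooth extensions of $X$ whose kernels do not involve $\mathbf e_S$. It is regular and spread. An *$S$-density of order $r$* is a function
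$$k(u,v)=\phi(\ell_u,\ell_v)/\langle\phi(\ell_u,\ell_v)\rangle,$$
where $\ell$ is a labeling in an $S$-extension and $\phi$ is a fixed positive function with $\max\phi\le\mathrm e^r\min\phi$. For a bounded random function $\psi$ of pairs, put
$$\mathrm{old}_S(\psi)=\lim\frac1{|S|}\sum_{j\in S}\mathbb E\psi(e_j).$$
The labeling is conditionally independent of $\mathbf e_S$ given $X_{-S}$. Gibbs' inequality and (11) therefore give
$$\mathrm{old}_S(\log k)\le\lim D(\mathbf e_S|X_{-S})/|S|\le C.\tag{12}$$

Let $\kappa_r$ be the supremum of $\mathrm{old}_S(\log k)$ over all $S$ and all $S$-densities of order $r$. It is nondecreasing and bounded, so $\liminf r(\kappa_{r+1}-\kappa_r)=0$. Fix $0<\delta\le1/4$. Choose $r\ge\max(1,6L\chi)$, a set $S_0$ and an $S_0$-density $k$ of order $r$ with
$$\mathrm{old}_{S_0}(\log k)\ge\kappa_{r+1}-\delta^2/r.$$
Keep this $k$, with its $\ell$ and $\phi$, and put $\mathrm{new}(\psi)=\lim\mathbb E\langle k\psi\rangle$.

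Choose an integer $B\ge2r^2/\delta^2$ and a small $\theta\in(0,\delta\mathrm e^{-r})$. Choose disjoint sets $S_1,\dots,S_B\subset S_0$ of equal size, whose union $S$ has size $m=\theta N+O(1)$, such that $\mathrm{old}_{S_i}(\log k)=\mathrm{old}_{S_0}(\log k)$ for all $i$. A random choice shows that such deterministic sets exist.

Let $S'$ be $S$ or one of the $S_i$, and let $\ell'$ be a labeling in a further $S'$-extension. Suppose that $|\psi|\le r$, and that $\psi$ differs by a random constant from a fixed function of $(\ell'_u,\ell'_v)$ with oscillation at most $r$. Then
$$|\mathrm{old}_{S'}(\psi)-\mathrm{new}(\psi)|\le\delta+\delta\,\mathrm{new}(|\psi|).\tag{13}$$
Indeed, for $t=\pm\delta/r$, the normalization of $k\mathrm e^{t\psi}$ is an $S'$-density of order $r+1$, and
$$\log\langle k\mathrm e^{t\psi}\rangle\le t\langle k\psi\rangle+|t|\delta\langle k|\psi|\rangle.$$
Comparison with $\kappa_{r+1}$ gives (13). Taking $\psi=\log k$ and using $k|\log k|\le k\log k+1$, we obtain
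$$\mathrm{new}(\log k)\le\mathrm{old}_S(\log k)+C\delta\le C.\tag{14}$$

*Step 2: the new system.* Draw conditionally independent local edges $\tilde e_j$, $j\in S$, with density
$$k^{\rm loc}=\phi(\ell_u,\ell_v)/\langle\phi(\ell_u,\ell_v)\rangle_{\rm loc}.$$
This is a smooth extension. Replacing $\mathbf e_S$ by these edges gives a regular system $\tilde X$. By (5), (12) and (14),
$$D(\tilde{\mathbf e}_S|X_{-S})\le m\,\mathrm{new}(\log k)+o(N)\le D(\mathbf e_S|X_{-S})+C\delta m+o(N).\tag{15}$$

Let $\psi(u,v)$ be the change in $\mathcal H$ when the single edge $(u,v)$ is added to $\mathbf e_{-S}$. It depends only on the bits at $u,v$ and on whether $\mathbf e_{-S}$ covers them. These data form a labeling in an $S$-extension, and $|\psi|\le3L\chi$, so (13) applies.

By convexity of $|\deg u-1|$, adding the old edges changes $\mathcal H$ by at least $\sum_{j\in S}\psi(e_j)$. Adding the new edges changes it by at most $\sum_{j\in S}\psi(\tilde e_j)$, plus a constant for each pair sharing a socket. The expected number of such pairs is at most $m^2\mathrm e^r/(dN)\le\delta m$. Hence (5) and (13) give
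$$\mathbb E\mathcal H(\tilde X)\le\mathbb E\mathcal H(X)+C\delta m+o(N).\tag{16}$$

*Step 3: information in one new edge.* Fix $0\le i<B$ and $1\le j\le B$. Let $Y_0$ consist of $\mathbf e_{-S}$, the old edges in $S_1,\dots,S_i$, and the new edges in $S_1,\dots,S_j$. Put $S'=S_{i+1}$, and let $e_*$ be a further independent draw from $k^{\rm loc}$. We claim that
$$D(e_*|Y_0)\le D(\mathbf e_{S'}|Y_0)/|S'|+C\delta+o(1).\tag{17}$$

Take $Y$ and $\eta$ from Lemma 5. Extend $\phi$ bilinearly to probability vectors, and put
$$\hat k=\phi(\eta_u,\eta_v)/\langle\phi(\eta_u,\eta_v)\rangle.$$
By Lemma 5(ii), the empirical distributions of a fixed number of independent samples from each $\eta_u$ form a labeling in an $S'$-extension. As this number grows, they approximate $\eta_u$ in mean, uniformly in $u$. Thus (5) applies to $\hat k\log\hat k$, and (13) applies to $\log\hat k$.

Apply Lemma 5(i) with $T$ revealing the label of one random socket, or of one random socket per block. It shows that, given $Y$, two labels are asymptotically independent on average. This holds for arbitrary pairs of sockets and also for local pairs. In particular, label frequencies concentrate given $Y$.

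Together with (5), it follows that $\mathbb E[k|Y]-\hat k\to0$ in mean over global pairs, and $\mathbb E[k^{\rm loc}|Y]-\hat k\to0$ in mean over local pairs. All these densities lie in $[\mathrm e^{-r},\mathrm e^r]$. Therefore
$$\lim D(e_*|Y)=\lim\mathbb E\langle\hat k\log\hat k\rangle_{\rm loc}=\lim\mathbb E\langle\hat k\log\hat k\rangle=\mathrm{new}(\log\hat k).$$
Jensen's inequality and (14) give $\mathrm{new}(|\log\hat k|)\le\mathrm{new}(\log k)+1\le C$. By (13) and Gibbs' inequality,
$$\lim D(e_*|Y)\le\mathrm{old}_{S'}(\log\hat k)+C\delta\le\lim D(\mathbf e_{S'}|Y)/|S'|+C\delta.$$
Finally, $D(e_*|Y_0)\le D(e_*|Y)$ and $D(\mathbf e_{S'}|Y)\le D(\mathbf e_{S'}|Y_0)+H(\Pi_p)$. Letting $p\to0$ proves (17).

*Step 4: interpolation.* For $0\le i,j\le B$, let
$$\mathsf D(i,j)=D\big(\mathbf e_{S_1\cup\dots\cup S_i},\,\tilde{\mathbf e}_{S_1\cup\dots\cup S_j}\,\big|\,\mathbf e_{-S}\big).$$
The new edges are conditionally independent and identically distributed. The chain rule thus gives $\mathsf D(i,j)-\mathsf D(i,j-1)\le(m/B)D(e_*|Y_0)$. By (17), for $i<B$ and $j\ge1$,
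$$2\mathsf D(i,j)\le\mathsf D(i,j-1)+\mathsf D(i+1,j)+C\delta m/B+o(N).$$

Run a random walk from $(0,B)$ with equally likely steps $(0,-1)$ and $(1,0)$, until $i=B$ or $j=0$. It takes at most $2B$ steps. The martingale $i+j-B$ shows that the final value of $j$ has mean at most $\sqrt{2B}$. Everywhere, $\mathsf D(i,j)\le\mathsf D(B,0)+rmj/B$. Consequently
$$D(\tilde{\mathbf e})-D(\mathbf e)=\mathsf D(0,B)-\mathsf D(B,0)\le C\delta m+rm\sqrt{2/B}+o(N).\tag{18}$$

Inequalities (15), (16) and (18) give $\mathcal C(\tilde X)\le\mathcal C(X)+C\delta m+o(N)$. Lemma 6 gives
$$\mathcal C(\tilde X)\ge\mathcal C(X)+\epsilon m-C(r+1)^2\theta m-o(N).$$
Choosing first $\delta$ and then $\theta$ small produces a contradiction. ∎

### E. Proof of Proposition 1

Redraw the remaining $o(N)$ global slots as uniform local slots, and condition on (9) with $\tau=0$. This gives a regular system with only local slots, in which $\mathsf x\le x+o(1)$ and $\mathsf y\le y+o(1)$.

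Let $\mathcal H_i$ and $\mathcal Z_i$ be the energy and partition function of block $i$. The sum $\sum_i\mathcal H_i$ differs from $\mathcal H$ only through the weight terms. Lemma 4, applied to block weights, shows that the difference is $o(N)$ with high probability.

Apply Lemma 4 also to $\beta_i=\max(\frac1n\log\mathcal Z_i,-y-2)$. Choose $a_1$ in the support of the limiting law of $\bar\beta$. For small $\delta>0$, the set
$$\mathcal B=\Big\{\mathbf e:\sum_i|\beta_i-a_1|\le\delta^2M\Big\}$$
has $Q$-probability bounded away from zero. On it, $\prod_i\mathcal Z_i\le\mathrm e^{(a_1+\delta)N}$. Summing the bound on $\mathsf x$ over $\mathcal B$, and the bound on $\mathsf y$ over $\mathcal B$ and $\sigma$, gives
$$P(\mathcal B)\ge\exp\big(-N\min(x,\,y+a_1+\delta)-o(N)\big).$$
In particular $a_1\ge-y$. So on $\mathcal B$, at least $(1-\delta)M$ blocks have $\mathcal Z_i\ge\mathrm e^{(a_1-\delta)n}$.

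With $\mathrm{Poisson}(dN)$ uniform local edges, the blocks are independent copies of the relaxed model of size $n$. Hence, with the probability on the right taken in that model,
$$\mathrm e^{-\vartheta N-o(N)}P(\mathcal B)\le2^M\Pr\big(\mathcal Z\ge\mathrm e^{(a_1-\delta)n}\big)^{(1-\delta)M}.$$
Letting $\delta\to0$, we obtain
$$\liminf f_n\ge\varphi(a_1)-\min(x,y+a_1)-\vartheta\ge-\Phi(x,y)-\vartheta.$$
The last step holds because $0<\varphi'<1$ makes the middle expression smallest at $a_1=x-y$. Using (8) and letting $\epsilon\to0$ proves (6).

Finally, fix $R,\delta>0$. Choose $\varphi_0$ with bounded second derivative and with derivative between two positive constants, such that
$$\varphi_0(a)=0,\qquad\varphi_0(a')\le-R,\qquad\varphi_0(\log|\Omega|)\le\delta.$$
For large $\chi$, (6) applies to $\varphi(t)=\varphi_0(t/\chi)$. Moreover,
$$\pi_n(L,a)\le f_n\le\max\{-R,\ \pi_n(L,a')+\delta\}+o(1).$$
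Take limits, then let $R\to\infty$ and $\delta\to0$. ∎

### F. Proof of Theorem 2

(a) Let $\mu$ be a law on $\Omega$ with mean imbalance zero and mean weight $\alpha$. Let $b(\mu)$ be its density of ones on VN sockets. Words of type $\mu$ contribute $\exp(n[H(\mu)-dh(b(\mu))]+o(n))$ to the first moment. By Lemma 1, each such $\mu$ is a limit of feasible types. So the growth rate per unit is the maximum of $H(\mu)-dh(b(\mu))$. Convex duality at fixed $b$ gives the stated formula.

Since $(0,\alpha)$ is interior in Lemma 1, some feasible $\mu$ has full support. A maximizer with $b<1$ also has full support. Otherwise, moving toward this law would increase $H$ at infinite rate, while $h$ is differentiable at $b\in(0,1)$. The Lagrange conditions then give (2).

(b) Here $\alpha<1$ excludes $b=1$, so a solution exists. With one VN degree, $b=\alpha$ determines it. Otherwise, positive solutions correspond to critical points of $\Psi$ on the open interval where its infimum is attained. There,
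$$\Psi''=\frac1{b(1-b)}-\frac1{v_{\rm V}}-\frac1{v_{\rm C}},\qquad v_{\rm V}=\min_c\sum_t\frac{\lambda_t}{q_t}(q_t-c)^2b_t(1-b_t).$$
Here $b_t=xy^{q_t}/(1+xy^{q_t})$. Also, $v_{\rm C}$ is the sum over $t$ of $\rho_t/s_t$ times the variance of the CN weight under the law proportional to $z^{\text{weight}}$.

Taking $c=\sqrt{q_{\min}q_{\max}}$ and using $\sum_t\lambda_tb_t=b$ gives
$$v_{\rm V}\le(\sqrt{q_{\max}}-\sqrt{q_{\min}})^2\,b(1-b).$$
This is strict unless $y=1$, which occurs for at most one $b$.

For a parity check of length $s$, put $\zeta=(1-z)/(1+z)$. In $\pm1$ notation, one bit has mean $(\zeta+\zeta^{s-1})/(1+\zeta^s)$, and the product of two bits has mean $(\zeta^2+\zeta^{s-2})/(1+\zeta^s)$. Their correlation coefficient is therefore
$$\frac{\zeta^{s-2}}{1+\zeta^2+\dots+\zeta^{2s-4}}\le\frac1{s-1}.$$
Hence $v_{\rm C}\le2b(1-b)$. Under the degree condition, $\Psi$ is thus strictly concave.

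If the condition fails, take CN degree $2$ and $\alpha=1/2$. Use only the two extreme VN degrees, with $\lambda_t$ rational and nearly proportional to $\sqrt{q_t}$. At the solution $x=y=z=1$, $b=1/2$, we have $v_{\rm C}=1/2$, while $v_{\rm V}$ is close to $(\sqrt{q_{\max}}-\sqrt{q_{\min}})^2/4>1/2$. So $\Psi''(1/2)>0$. A maximizer $b$ and its reflection $1-b$ give two more solutions. ∎

## V. Examples

**Example 1 (several solutions at positive rate).** Take CN degree $8$, and attach half of the edges to VNs of degree $3$ and half to VNs of degree $q$. The design rate $R$ exceeds $1/4$. At $\alpha=1/2$, the solution $x=y=z=1$ gives the value $R\log2$, and $\Psi(1/2)\to(\frac16-\frac18)\log2$ as $q\to\infty$.

Words that vanish on the VNs of degree $q$ have $b\to1/4$. They show that
$$\liminf_{q\to\infty}\max_b\Psi(b)\ge\tfrac16\log2+\min_{z>0}\big[\tfrac18\log A(z)-\tfrac14\log z\big]-h(\tfrac14).$$
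Since $A(z)>\frac12(1+z)^8$ for $z\ne1$, this exceeds $(\frac16-\frac18)\log2$. For large $q$, therefore, $G(1/2)>R\log2$ and (2) has at least three solutions. The related question of when the actual rate exceeds the design rate is studied in [23].

**Example 2 (the first moment is not the threshold).** Take an LDPC ensemble with at least two VN degrees and at least two CN degrees, all CN degrees being even. For $0<\alpha<1$ with $\alpha\neq1/2$, we show that $G_0(\alpha)<G(\alpha)$, a gap of the kind predicted in [10].

The fraction of edges joining VN type $t$ to CN type $t'$ concentrates exponentially at $\lambda_t\rho_{t'}$. Now weight each code by $\mathcal N_{w_n}$. The type of a random codeword concentrates exponentially near the maximizers in Theorem 2. Given the word, ones are matched uniformly with ones, and zeros with zeros. So the same fraction concentrates near values
$$\lambda_t\rho_{t'}\Big[1+\frac{(b_t-b)(b'_{t'}-b)}{b(1-b)}\Big],$$
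where $b'_{t'}$ is the density of ones at CNs of type $t'$.

These values all equal $\lambda_t\rho_{t'}$ only if $b_t$ or $b'_{t'}$ is constant. In the first case $y=1$, so (2) gives $1-2b=\zeta$. But the mean $\pm1$ value at a check of length $s$ is
$$\zeta+\frac{\zeta^{s-1}(1-\zeta^2)}{1+\zeta^s}.$$
For $\zeta\ne0$ and even $s$, the last term has the sign of $\zeta$ and is strictly monotone in $s$. Either case therefore forces $z=1$, and hence $\alpha=1/2$.

Thus, after removing an exponentially small set of codes, the first moment is at most $\mathrm e^{n(G(\alpha)-c)}$ for some $c>0$. Markov's inequality and (3) give $G_0(\alpha)\le G(\alpha)-c$.

## VI. Conclusion

For every irregular D-GLDPC ensemble with finitely many node types and every interior weight, the weight distribution has an upper-tail exponent outside a countable set of positive levels. This exponent determines the growth rates of all positive real moments. The first moment is given by a one-dimensional maximization, whose $4\times4$ system can have several solutions. Efficient evaluation of $J$, and a lower bound matching $G_0$ without changing any edges, are not obtained here.
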